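\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{restatemain}{Theorem \ref{theo:main}}
\newtheorem*{restateext}{Theorem \ref{theo:ext}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_{+}}

\begin{document}

\title{A short proof of output feedback stabilization by dirty derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dirty derivatives are the low-pass filtered derivatives used in practice to implement derivative feedback. Marchi, Fraile and Tabuada proved that, for a single-input linear time-invariant system in controller canonical form whose first state is measured, every stabilizing linear state feedback remains stabilizing when the state is replaced by dirty derivatives of sufficiently high bandwidth. We derive this theorem from one scalar identity and the triangle inequality. The proof needs no Lyapunov function, no continuity of roots and no separation of time scales, and it gives an explicit sufficient bandwidth. We also deduce the extension to an unknown control gain of known sign, under a corrected hypothesis on the feedback.
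\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Introduction}

Many control laws call for derivatives of a measured output. An ideal differentiator amplifies noise and has no proper realization, so it is usually replaced by the filter $\sigma s/(s+\sigma)$, known as a dirty derivative. This is the standard implementation of derivative action in PID control \cite{AH95}, and Lor\'ia \cite{Lor16} showed that it can take the place of an observer in the control of Lagrangian systems.

Dirty derivatives of arbitrary order were studied by Marchi, Fraile and Tabuada. Their main result \cite[Theorem 4.2]{MFT22} says that, for a linear system in controller canonical form, a stabilizing state feedback can be implemented with dirty derivatives whenever $\sigma$ is large enough. For a plant of order $n$, their proof introduces $n(n+1)/2$ error variables and estimates six groups of terms in the derivative of a Lyapunov function.

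The work closest to ours is a note by Kuang \cite{Kua23}, who proposed to work instead with the characteristic equation of the loop, as we do here. That note treats the variant in which the measurement itself is not filtered, and appeals to the continuity of polynomial roots in $\tau=1/\sigma$. However, for $n\geq2$ the degree of the polynomial drops at $\tau=0$. Some roots therefore escape to infinity, and the note does not show that they do so in the left half-plane; see Section \ref{sec:double}. The argument can be completed by the classical two-time-scale method \cite{KKO86}, which is also the standard tool for high-gain observers \cite{EK92}. One applies continuity of roots to locate the slow poles, rescales the frequency, applies it again to locate the fast poles, and counts to check that no pole was missed.

The proof in this paper does not locate the poles at all. We suppose that there is a pole in the closed right half-plane and rearrange the equation that it satisfies into an upper bound on $\sigma$. One inequality covers slow and fast poles together, and it yields an explicit threshold, which continuity arguments do not provide. The only results we use without proof are the eigenvalue test for stability and the formula for the characteristic polynomial of a companion matrix.

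The principle behind the estimate is that of small gain \cite{Zam66}: the error of a fast low-pass filter becomes uniformly small once it is multiplied by a stable, strictly proper transfer function. This fact is well known, and is used in \cite[Chapter 10]{DFT92} to make improper designs proper. Related perturbation estimates justify replacing derivatives by finite differences \cite{FIM09,SF18}. Our contribution is to reduce the theorem of \cite{MFT22} to an instance of this principle that can be checked directly in a few lines. We also treat the case of an unknown control gain of known sign, where a hypothesis in \cite{MFT22} needs a correction.

\section{Preliminaries}
\label{sec:Preliminaries}

Given a signal $y$ and a bandwidth $\sigma>0$, the filtered measurement $\widehat x_1$ and its successive dirty derivatives $\widehat x_2,\widehat x_3,\dots$ are defined by:
\begin{equation}\label{eq:dd}
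\dot{\widehat x}_1=-\sigma(\widehat x_1-y),\qquad
\dot{\widehat x}_{i+1}=-\sigma(\widehat x_{i+1}-\dot{\widehat x}_i).
\end{equation}
No differentiation is needed to compute them, since $q_i=\widehat x_{i+1}-\sigma\widehat x_i$ satisfies $\dot q_i=-\sigma(q_i+\sigma\widehat x_i)$.

We write $\Cp=\{s\in\mathbb{C}:\operatorname{Re}s\geq0\}$ for the \emph{closed} right half-plane. A polynomial is Hurwitz if it has no root in $\Cp$, and a matrix is Hurwitz if its characteristic polynomial is. By the eigenvalue test, a system $\dot z=Mz$ fails to be asymptotically stable exactly when it has a complex solution $z(t)=e^{st}z_0$ with $s\in\Cp$ and $z_0\neq0$.

\section{Problem Statement}
\label{sec:Problem}

As in \cite{MFT22}, the plant is $\dot x=Ax+Bu$, $y=x_1$, with $x\in\R^n$, $u\in\R$, and $(A,B)$ in controller canonical form. In coordinates:
\begin{equation}\label{eq:plant}
\dot x_i=x_{i+1}\quad(1\leq i<n),\qquad
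\dot x_n=\sum_{i=1}^n a_ix_i+bu,
\end{equation}
where $a_1,\dots,a_n$ and $b\neq0$ are real. Let $K=\begin{bmatrix}k_1&\dots&k_n\end{bmatrix}$ be any gain for which $u=Kx$ is stabilizing. Since $A+BK$ is a companion matrix, this means that the polynomial:
\begin{equation}\label{eq:p}
p(s)=\det(sI-A-BK)=s^n-\sum_{i=1}^n(a_i+bk_i)s^{i-1}
\end{equation}
is Hurwitz. In \cite{MFT22} the same assumption is expressed by a Lyapunov equation. The problem is to show that the output feedback $u=K\widehat x$, with $\widehat x=(\widehat x_1,\dots,\widehat x_n)$ given by \eqref{eq:dd}, is stabilizing for all large $\sigma$.

\section{General Output Feedback}
\label{sec:General}

With $u=K\widehat x$, the closed loop is:
\begin{equation}\label{eq:loop}
\begin{cases}
\dot x=Ax+BK\widehat x,\\
\dot{\widehat x}_1=-\sigma(\widehat x_1-x_1),\\
\dot{\widehat x}_{i+1}=-\sigma(\widehat x_{i+1}-\dot{\widehat x}_i),\qquad 1\leq i<n.
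\end{cases}
\end{equation}
Substituting each filter equation into the next shows that \eqref{eq:loop} has the form $\dot z=Mz$ with $z=(x,\widehat x)\in\R^{2n}$. The following theorem is proved in the appendix.

\begin{theorem}\label{theo:main}
Let $(A,B)$ be as in \eqref{eq:plant} and let $A+BK$ be Hurwitz. Then the number:
\begin{equation}\label{eq:threshold}
\sigma_*=\sup_{s\in\Cp}\frac{|b|\sum_{i=1}^n i\,|k_i|\,|s|^i}{|p(s)|}
\end{equation}
is finite, and system \eqref{eq:loop} is asymptotically stable for every $\sigma>\sigma_*$.
\end{theorem}

This contains \cite[Theorem 4.2]{MFT22}, which asserts, under the same assumptions, stability for all $\sigma$ above some $\underline\sigma>0$. Any positive $\underline\sigma\geq\sigma_*$ will do.

\begin{remark}\label{rem:unfiltered}
The theorem also holds if the first filter is omitted, so that $\widehat x_1=x_1$, as in \cite[Remark 4.1]{MFT22} and \cite{Kua23}. The factor $i$ in \eqref{eq:threshold} may then be lowered to $i-1$. This is checked right after the proof.
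\end{remark}

\section{An Adaptive Control Extension}
\label{sec:Adaptive}

The second problem in \cite{MFT22} concerns a plant $\dot x=Ax+\beta Bu$ of order $n-1\geq1$ in controller canonical form. Here $A$ has last row $\begin{bmatrix}a_1&\dots&a_{n-1}\end{bmatrix}$, the last entry of $B$ is $1$, and only the sign of the constant $\beta\neq0$ is known. Changing the sign of $u$ if necessary, we take $\beta>0$. The controller is $\dot u=-\gamma(\dot x_{n-1}-Kx)$ with $K=\begin{bmatrix}k_1&\dots&k_{n-1}\end{bmatrix}$, implemented with dirty derivatives. With the additional state $x_n=\dot x_{n-1}$, the closed loop is:
\begin{equation}\label{eq:loop2}
\begin{cases}
\dot x_i=x_{i+1},\qquad 1\leq i<n,\\
\dot x_n=\sum_{i=1}^{n-1}a_ix_{i+1}-\beta\gamma\left(\widehat x_n-\sum_{i=1}^{n-1}k_i\widehat x_i\right),\\
\dot{\widehat x}_1=-\sigma(\widehat x_1-x_1),\\
\dot{\widehat x}_{i+1}=-\sigma(\widehat x_{i+1}-\dot{\widehat x}_i),\qquad 1\leq i<n.
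\end{cases}
\end{equation}
The controller aims to impose the dynamics $\dot x_{n-1}=\sum_{i=1}^{n-1}k_ix_i$, whose characteristic polynomial is:
\begin{equation}\label{eq:r}
r(s)=s^{n-1}-\sum_{i=1}^{n-1}k_is^{i-1}.
\end{equation}
In the appendix we deduce the next result from Theorem \ref{theo:main}.

\begin{theorem}\label{theo:ext}
Let $\beta>0$ and let $r$ be Hurwitz. There is $\underline\gamma>0$ such that, for each $\gamma>\underline\gamma$, system \eqref{eq:loop2} is asymptotically stable for all sufficiently large $\sigma$.
\end{theorem}

As in \cite{MFT22}, the thresholds depend on the plant, including $\beta$.

\begin{remark}\label{rem:correction}
In \cite[Theorem 5.1]{MFT22} the hypothesis is that $A+BK$, rather than $r$, is Hurwitz. The two conditions agree when the last row of $A$ is zero, but in general the former is not sufficient. Take $n=2$, $a_1=-2$ and $k_1=1$, so that $A+BK=-1$, and put $w=\sigma/(s+\sigma)$. For any $\gamma,\sigma>0$, the function:
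\[
s^2+2s+\beta\gamma(sw^2-w)
\]
is negative at $s=0$ and positive for large real $s$, so it has a root $s>0$. Then $x=e^{st}(1,s)$, $\widehat x=e^{st}(w,sw^2)$ is an unbounded solution of \eqref{eq:loop2}. A gain $K'$ with $A+BK'$ Hurwitz can still be used by setting $k_i=a_i+k_i'$, since then $r(s)=\det(sI-A-BK')$. This issue does not affect the main theorem of \cite{MFT22}.
\end{remark}

\section{Worked Examples}
\label{sec:Examples}

The bandwidth $\sigma_*$ is sufficient but in general not necessary. We compare it with the exact stability limit in two examples.

\subsection{A first-order plant}
Let $\dot x=x+u$ and $K=-k$ with $k>1$. Then $p(s)=s+k-1$ and $\sigma_*=k$. The matrix of \eqref{eq:loop} has trace $1-\sigma$ and determinant $\sigma(k-1)$, so the loop is asymptotically stable exactly when $\sigma>1$. Letting $k$ decrease to $1$ shows that Theorem \ref{theo:main} becomes false if $\sigma_*$ is replaced by $c\,\sigma_*$ for any fixed $c<1$.

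\subsection{The double integrator}\label{sec:double}
Let $\ddot y=u$ and $K=\begin{bmatrix}-1&-2\end{bmatrix}$, so that $p(s)=(s+1)^2$. On $\Cp$ we have $|p(s)|\geq1+|s|^2$, with equality on the imaginary axis. Hence:
\[
\sigma_*=\sup_{\rho\geq0}\frac{\rho+4\rho^2}{1+\rho^2}=2+\frac{\sqrt{17}}{2}\approx4.06.
\]
The characteristic polynomial of \eqref{eq:loop} is $s^2(s+\sigma)^2+\sigma(s+\sigma)+2\sigma^2s$. By the Routh--Hurwitz criterion, it is Hurwitz exactly when $4\sigma^3-6\sigma^2-4\sigma-1>0$, so the exact limit is about $2.05$.

This example also shows why continuity of roots at $\tau=1/\sigma=0$ cannot by itself prove stability. With $\widehat x_1=x_1$, as in \cite{Kua23}, the poles are the roots of:
\[
\tau s^3+s^2+(2+\tau)s+1.
\]
The coefficients tend to those of $p$ as $\tau\to0$ from either side, yet there is a positive root for every $\tau<0$. A proof must therefore use the sign of $\sigma$. In ours it enters through the inequality $|\sigma/(s+\sigma)|\leq1$ on $\Cp$.

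\section{Conclusion}

When a stabilizing state feedback for a system in controller canonical form is implemented with dirty derivatives, a closed-loop pole in $\Cp$ forces $\sigma\leq\sigma_*$. This observation proves the main theorem of \cite{MFT22} with an explicit threshold. It also covers unfiltered measurements and, when the target dynamics \eqref{eq:r} are stable, an unknown control gain of known sign.

\section{Appendix}

\subsection{Proof of Theorem \ref{theo:main}}

\begin{restatemain}
Let $(A,B)$ be as in \eqref{eq:plant} and let $A+BK$ be Hurwitz. Then the number $\sigma_*$ in \eqref{eq:threshold} is finite, and system \eqref{eq:loop} is asymptotically stable for every $\sigma>\sigma_*$.
\end{restatemain}

\begin{proof}
The quotient in \eqref{eq:threshold} is continuous on $\Cp$, where $p$ has no roots, and tends to $n|bk_n|$ as $|s|\to\infty$. Thus $\sigma_*$ is finite.

Let $\sigma>0$ be such that \eqref{eq:loop} is not asymptotically stable. Then it has a nonzero solution $(x,\widehat x)=e^{st}(v,\widehat v)$ with $s\in\Cp$. Put $w=\sigma/(s+\sigma)$, so that:
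\[
|w|\leq1,\qquad \sigma(w-1)=-sw.
\]
The first $n-1$ plant equations give $v_{i+1}=sv_i$, and the filter equations give $\widehat v_1=wv_1$ and $\widehat v_{i+1}=sw\widehat v_i$. Hence $v_i=s^{i-1}v_1$ and $\widehat v_i=w^is^{i-1}v_1$, and in particular $v_1\neq0$. The last plant equation, divided by $e^{st}v_1$, now reads $s^n=\sum_{i=1}^n(a_i+bk_iw^i)s^{i-1}$. Substituting this into \eqref{eq:p} and factoring $w^i-1$, we obtain:
\begin{equation}\label{eq:identity}
\sigma p(s)=b\sum_{i=1}^nk_is^{i-1}\,\sigma(w^i-1)
=-b\sum_{i=1}^nk_is^i\,(w+w^2+\dots+w^i).
\end{equation}
Since $|w|\leq1$, the triangle inequality gives $\sigma|p(s)|\leq|b|\sum_{i=1}^n i\,|k_i|\,|s|^i$, and therefore $\sigma\leq\sigma_*$.
\end{proof}

For Remark \ref{rem:unfiltered}, the relation $\widehat v_1=wv_1$ becomes $\widehat v_1=v_1$, so $w^i$ is replaced by $w^{i-1}$. The last parenthesis in \eqref{eq:identity} then has $i-1$ terms, and the rest is unchanged.

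\subsection{Proof of Theorem \ref{theo:ext}}

\begin{restateext}
Let $\beta>0$ and let $r$ be Hurwitz. There is $\underline\gamma>0$ such that, for each $\gamma>\underline\gamma$, system \eqref{eq:loop2} is asymptotically stable for all sufficiently large $\sigma$.
\end{restateext}

\begin{proof}
System \eqref{eq:loop2} is the instance of \eqref{eq:loop} with plant coefficients $(0,a_1,\dots,a_{n-1})$, input coefficient $b=\beta$, and gain $\gamma\begin{bmatrix}k_1&\dots&k_{n-1}&-1\end{bmatrix}$. Its polynomial \eqref{eq:p} is:
\[
p(s)=s^n-\sum_{i=1}^{n-1}a_is^i+\beta\gamma\,r(s)=(s+\beta\gamma)\,r(s)+d(s),
\]
where $d(s)=\sum_{i=1}^{n-1}(k_i-a_i)s^i$ does not depend on $\gamma$. Since $r$ is Hurwitz and $\deg d\leq\deg r$, the quotient $d/r$ is bounded on $\Cp$. Choose $\underline\gamma>0$ with $|d/r|\leq\beta\underline\gamma$ there. For $\gamma>\underline\gamma$ and $s\in\Cp$ we have:
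\[
|p(s)/r(s)|\geq|s+\beta\gamma|-\beta\underline\gamma\geq\beta(\gamma-\underline\gamma)>0.
\]
Hence $p$ is Hurwitz and Theorem \ref{theo:main} applies.
\end{proof}

\end{document}
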